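# Safe State Abstraction for Partial Programs: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Andre and Russell (2002) state that four equivalence conditions allow a three-part hierarchical value function to be abstracted without loss of hierarchical optimality. Their equations leave open which value a subroutine receives from its caller. If that value is unabstracted, whether given in advance or recomputed from the tables, we prove the theorem by one three-case calculation, using only one of the four conditions. If it is the caller's abstracted value, as in their learning algorithm, the theorem is false, and we give a counterexample with one bit of environment state. For that case, the same calculation proves a corrected theorem.

## Introduction

A subroutine can choose well only if it knows what its outcomes are worth. Suppose a taxi driver prepares for a trip, and one step of the preparation decides whether to switch on the meter. The fare is collected after the preparation ends, so its value must be passed down two levels to reach that decision. The level in between may have no use for this value, but it must still pass it on.

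Hierarchical reinforcement learning studies such decisions for agents that follow a partial program (Parr & Russell 1998). A policy is *hierarchically optimal* if no policy allowed by the program does better. Dietterich (2000) split the reward earned within a subroutine into two parts, each of which can ignore many features of the state. Andre and Russell (2002) added a third part for the reward earned afterwards. Their main result, which is their Theorem 3 and which we call the *safety theorem*, says that all three parts can be abstracted while keeping hierarchical optimality. For the third part, it asks only that the best actions be preserved.

Marthi, Russell, and Andre (2006) later showed that the third part can be recomputed from the other two by working down the call stack. Hahn *et al.* (2022) use a related recursion for recursive decision processes. For flat problems, it is known that preserving only the best actions can mislead a planner or learner (Jong & Stone 2005; Li, Walsh, & Littman 2006; Hutter 2014).

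Our first contribution is a short proof of the safety theorem when callers pass down unabstracted values. We apply the recursion of Marthi *et al.* to an arbitrary solution of the abstracted equations, and check that the result obeys the ordinary Bellman equation. Our second contribution concerns callers that pass down abstracted values. This may well be the intended reading, and in it the theorem cannot be proved at full strength, because the meter example refutes it. We prove it there under stronger hypotheses.

We first fix the model and prove one lemma about the decomposition. We then derive both positive results from that lemma, and finish with two counterexamples.

## Background

An ALisp program $\mathcal H$ running in a Markov decision process $\mathcal M$ defines a semi-Markov decision process $\mathcal H\circ\mathcal M$. Its states are the *choice states* $\omega\in\Omega$, which record the environment and the machine state, including the stack. We take $\Omega$ and the action sets to be finite. "Optimal" always means optimal for $\mathcal H\circ\mathcal M$.

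Following Andre and Russell, we place choice states, with a single action if necessary, around calls and at exits. There are then three kinds of action.

- A *primitive* action earns expected discounted reward $r(\omega,a)$. It leads to a choice state in the same invocation of the current subroutine, or ends the episode.
- A *call* leads to the callee's first choice state $i_a(\omega)$.
- A *return* is the only action at an exit state. It leads to the choice state where the caller resumes. In the root, it ends the episode.

Calls and returns take no time and have $r=0$.

For a policy $\pi$ and a function $g(\omega,a)$, write $g_\pi(\omega)=g(\omega,\pi(\omega))$. Let $Q^\pi$ be the action-value function of $\pi$, let $V^\pi=(Q^\pi)_\pi$, and let $Q^*$ be the optimal action-value function. For a function $f$ on $\Omega$, put

$$(Tf)(\omega,a)=E[\beta^N f(\omega')\mid\omega,a].$$

Here $\beta\in(0,1]$ is the discount factor, $\omega'$ is the next choice state, and $N$ is the time taken to reach it. Runs with no such state contribute zero.

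Regard discounting as random stopping, and call a policy *proper* if it stops with probability one from every state. We make the usual assumption that some policy is proper and that every improper policy has value $-\infty$ at some state. This covers discounted programs that cannot loop without acting, and undiscounted problems such as the taxi domain. We use two standard facts about flat problems (Bertsekas & Tsitsiklis 1991).

**(B1)** If a real-valued $W$ satisfies $W=r+TW_\pi$, then $\pi$ is proper and $W=Q^\pi$. (Iterating the equation bounds the expected partial sums of reward. So $\pi$ is proper, and the remainder term vanishes.)

**(B2)** $Q^*$ is the unique solution of $W=r+T(\max_a W(\cdot,a))$. A policy is optimal if and only if it is greedy for $Q^*$.

Different optimal policies can divide their reward differently among subroutines. As in Dietterich (2000), we therefore fix an order on actions. The *ordered greedy* policy of a function selects its first maximizer, and $\pi^*$ is the ordered greedy policy of $Q^*$.

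## Value Function Decomposition

Define $S^\pi$ and $X^\pi$ by the same formula as $T$, following $\pi$ after the first action, but with a different $\omega'$:

- for $S^\pi$, it is the next choice state in the same invocation;
- for $X^\pi$, it is the state where that invocation's caller resumes.

Thus $S^\pi$ vanishes at exit states and $X^\pi$ vanishes in the root. These operators are the sums that Andre and Russell write with $F_{SS}$ and $F_{EX}$.

For a proper $\pi$, let $Q_r^\pi$, $Q_c^\pi$, and $Q_e^\pi$ be the expected discounted rewards earned during the action (including the whole callee, for a call), during the rest of the invocation, and after the invocation. By the Markov property,

$$Q^\pi=Q_r^\pi+Q_c^\pi+Q_e^\pi,\qquad Q_e^\pi=X^\pi V^\pi. \tag{1}$$

Starred components are those of $\pi^*$.

Now consider unknown functions $q_r$ and $q_c$, with sum $\ell=q_r+q_c$, and the equations

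$$q_r(\omega,a)=\begin{cases}\ell_\pi(i_a(\omega))&\text{if $a$ is a call,}\\ r(\omega,a)&\text{otherwise,}\end{cases}\tag{2}$$

$$q_c=S^\pi\ell_\pi. \tag{3}$$

For a proper $\pi$, the pair $(Q_r^\pi,Q_c^\pi)$ satisfies Equation 2 by definition. It satisfies Equation 3 by conditioning on the next choice state of the invocation.

Given any $\ell$ and $\pi$, define the *recomputed value* $W$ by

$$W=\ell+X^\pi W_\pi. \tag{4}$$

Since $X^\pi$ looks one level up the stack and vanishes in the root, this determines $W$ uniquely, from the root downward. The following lemma extends Andre and Russell's Theorem 1 to arbitrary policies.

**Lemma 1** *Let $\pi$ be any policy, and let $q_r,q_c$ satisfy Equations 2 and 3. Then $\pi$ is proper, $W=Q^\pi$, and $\ell=Q_r^\pi+Q_c^\pi$.*

*Proof.* Write $w=W_\pi$, and drop the superscripts on $S$ and $X$. From a state that is not an exit, a run can return only by first reaching another choice state of the same invocation. At such a state, therefore, $Xw=S\big((Xw)_\pi\big)$, and Equations 3 and 4 give

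$$W=q_r+S\big(\ell_\pi+(Xw)_\pi\big)=q_r+Sw.$$

We check that $W=r+Tw$ at every pair $(\omega,a)$.

- *Primitive.* Here $q_r=r$ and $Sw=Tw$.
- *Call.* Let $i=i_a(\omega)$. The caller's next choice state is the one to which the callee returns, so $Sw=(Xw)_\pi(i)$. Hence $W=\ell_\pi(i)+(Xw)_\pi(i)=w(i)=Tw$, and $r=0$.
- *Return.* Here $\ell=r=0$, so $W=Xw=Tw$.

By (B1), $\pi$ is proper and $W=Q^\pi$. Then $\ell=Q^\pi-XV^\pi=Q_r^\pi+Q_c^\pi$ by Equation 1. ∎

## State Abstraction

An abstraction $z$ keeps some features of $\omega$, which may depend on the choice point and the action $a$. We write $z(\omega,a)$ for a canonical state at the same choice point that agrees with $\omega$ on those features.

There are four abstractions. The table for $q_r$ is indexed by $z_r$ for calls and by $z_p$ for other actions. The table for $q_c$ is indexed by $z_c$, and a third table $q_e$ by $z_e$. We view each table as a function of $(\omega,a)$ that is constant on the corresponding classes. The agent acts greedily on

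$$q=q_r+q_c+q_e.$$

Write $(Zg)(\omega,a)=g(z_e(\omega,a),a)$. The *abstracted equations*, numbered 4–7 by Andre and Russell, consist of our Equations 2 and 3 at every $(\omega,a)$, together with

$$q_e=ZX^\pi U_\pi,\qquad \pi\text{ the ordered greedy policy of }U. \tag{5}$$

Here $U$ stands for the symbol $Q^*$ on the right sides of their equations, where it appears with no abstraction applied to its argument. It can be read in three ways.

- **Given:** $U$ is the true optimal value $Q^*$.
- **Recomputed:** $U=W$, the three-part sum with its third part evaluated at the actual state.
- **Tabulated:** $U=q$, the sum of the three tables.

In the last two readings, the tables and $\pi$ must be solved for together, with no prior knowledge of $Q^*$.

### Safe state abstraction

The safety theorem has four hypotheses. P-equivalence says that $z_p$ preserves primitive rewards. R- and C-equivalence say that $z_r$ and $z_c$ preserve $Q_r^\pi$ and $Q_c^\pi$, respectively, for policies consistent with the abstraction. We state the fourth for an arbitrary proper policy.

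**Definition 1 (E-equivalence at $\pi$)** *$z_e$ is E-equivalent at $\pi$ if, for every $\omega$,*

$$\arg\max_a\,(Q_r^\pi+Q_c^\pi+ZQ_e^\pi)(\omega,a)=\arg\max_a\,Q^\pi(\omega,a).$$

Andre and Russell's E-equivalence is this condition at $\pi^*$, together with the requirement that $z_e$ keep the same features throughout each subroutine. Their theorem asserts that, under all four hypotheses, the greedy policies of any solution are optimal.

**Theorem 1 (Safety)** *Let $z_e$ be E-equivalent at $\pi^*$, and let $z_p,z_r,z_c$ be arbitrary. For any solution of the abstracted equations in the given or recomputed reading, every policy greedy for $q$ is optimal.*

*Proof.* In the recomputed reading, Lemma 1 gives $U=Q^\pi$. Since $\pi$ is greedy for $U$, (B2) gives $U=Q^*$. So in both readings $U=Q^*$ and $\pi=\pi^*$. Equations 1 and 5 now give $q_e=ZQ_e^*$, and Lemma 1 gives

$$q=Q_r^*+Q_c^*+ZQ_e^*.$$

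By E-equivalence, $q$ has the same maximizers as $Q^*$. ∎

The other three abstractions affect only whether a solution exists. If they preserve $Q_r^*$ and $Q_c^*$, then $(Q_r^*,Q_c^*,ZQ_e^*)$ is a solution in both readings.

### Passing down abstracted values

In the tabulated reading, a subroutine inherits the errors in its caller's table. The next definition keeps those errors from affecting decisions.

**Definition 2 (Insulation at $\pi$)** *Fix a proper $\pi$. Let $R(\omega,a)$ be the set of states where the caller can resume when $a$ is taken at $z_e(\omega,a)$ and $\pi$ is followed. Define* exact *states inductively: $\omega$ is exact if, for $a=\pi(\omega)$, we have $(ZQ_e^\pi)(\omega,a)=Q_e^\pi(\omega,a)$ and all states in $R(\omega,a)$ are exact. Then $z_e$ is insulated at $\pi$ if each $\omega$ satisfies at least one of the following:*

1. *For every $a$, all states in $R(\omega,a)$ are exact.*
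2. *For every $f$, the value $(ZX^\pi f)(\omega,a)$ does not depend on $a$.*

In a program without recursion, root states are exact. The first alternative then holds in a subroutine whenever $z_e$ preserves $Q_e^\pi$ in all its direct and indirect callers. The second is a form of the unique exit condition, which Marthi *et al.* (2006) credit to Andre (2003).

**Theorem 2 (Safety with tabulated values)** *Take a solution of the abstracted equations in the tabulated reading, with policy $\pi$. If $z_e$ is E-equivalent at $\pi$ and insulated at $\pi$, then every policy greedy for $q$ is optimal. In particular, this holds for every solution if the two conditions hold at every proper policy.*

*Proof.* By Lemma 1, $\pi$ is proper. Put $D=q_\pi-V^\pi$. Lemma 1 and Equations 1 and 5 give

$$q=Q_r^\pi+Q_c^\pi+ZQ_e^\pi+ZX^\pi D. \tag{6}$$

Taking $a=\pi(\omega)$ shows, by induction, that $D$ vanishes at exact states. By insulation, the last term of Equation 6 is therefore independent of $a$ at every $\omega$. By E-equivalence at $\pi$, the functions $q$ and $Q^\pi$ have the same maximizers. Hence $\pi$ is greedy for $Q^\pi$, so $Q^\pi=Q^*$ by (B2), and $q$ has the same maximizers as $Q^*$. ∎

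For example, suppose that $\beta=1$ and that $z_e(\omega,a)$ does not depend on $a$. Suppose also that, under proper policies, every call returns, at a state that the callee's choices cannot affect. Then $X^\pi f$ and $ZX^\pi f$ are independent of the action, so both hypotheses hold. Andre and Russell report deterministic exits of this kind in their first taxi domain.

## Counterexamples

Our first example refutes the safety theorem in the tabulated reading. It also shows that insulation cannot be dropped from Theorem 2.

**Proposition 1** *For each $\beta\in(0,1]$, there is a problem that satisfies all four of Andre and Russell's hypotheses, and is E-equivalent at every policy, such that the tabulated equations have a solution and every solution has a suboptimal greedy policy.*

*Proof.* The environment has one bit $x$, the meter. Action `on` sets $x=1$ and earns $-1$. Action `off` sets $x=0$ and earns $0$. Action `collect` earns $3x/\beta$ and ends the episode. Each takes one time step. The program is

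```
(defun root ()    (call prepare) (action 'collect))
(defun prepare () (call decide))
(defun decide ()  (choice c (action 'on) (action 'off)))
```

Let $z_p,z_r,z_c$ be the identity, so that P-, R-, and C-equivalence hold. At every choice point, let $z_e$ keep the machine state and drop $x$.

Only `c` offers more than one action. There, for every policy and either current value of $x$, the values are as follows.

| Action | $Q_r+Q_c$ | $Q_e$ | $Q$ |
|---|---|---|---|
| `on` | $-1$ | $3$ | $2$ |
| `off` | $0$ | $0$ | $0$ |

So $z_e$ is E-equivalent at every policy, and `on` is the only optimal choice.

Consider any solution. When `decide` returns, control reaches the exit state of `prepare`, where $\ell=0$. The two versions of that state, with $x=0$ and $x=1$, share one entry of $q_e$. Call it $k$. Lemma 1 and Equation 5 give

$$q(\texttt c,\texttt{on})=-1+\beta k,\qquad q(\texttt c,\texttt{off})=\beta k.$$

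The only greedy choice is therefore `off`.

For existence, let $\pi$ always choose `off`. Take $q_r=Q_r^\pi$ and $q_c=Q_c^\pi$, and define $q_e=ZX^\pi q_\pi$ from the root downward. The same calculation shows that $\pi$ is greedy for $q$. ∎

The failure does not depend on tie-breaking or on the canonical value of $x$. It also persists if the transition distributions are taken under $\pi^*$, since no real choice follows `c`. Any algorithm that converges to a solution of the tabulated equations learns the wrong policy here.

Our second example shows that Theorem 2 fails if E-equivalence is assumed only at $\pi^*$.

**Proposition 2** *There is a problem that satisfies all four of Andre and Russell's hypotheses, is insulated at every policy, and even has $ZQ_e^*=Q_e^*$, for which some solution of the tabulated equations has a suboptimal greedy policy.*

*Proof.* We give the meter a switch that needs two pushes. Let $\beta=1$, with features $x\in\{\texttt{nil},0,1\}$ and $y\in\{0,1\}$. The root calls `decide` directly and then collects $3$ if $x=1$, and $0$ otherwise. The subroutine `decide` repeats the choice `c` until $x\ne\texttt{nil}$.

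Action `off` sets $x=0$ and earns $0$. Action `on` earns $-1$. If $y=0$, it sets $y=1$ and $x=\texttt{nil}$; otherwise it sets $x=1$. Let $z_e$ drop only $y$, with canonical value $0$, and let the other abstractions be the identity.

All returns go to root states, which are exact, so $z_e$ is insulated at every policy. The optimal policy always chooses `on`, with value $1$ at $y=0$ and $2$ at $y=1$. At `c`, the value $Q_e^*$ is $3$ for `on` and $0$ for `off`, whatever $y$ is. It is also independent of $y$ at the exit and in the root. Thus $ZQ_e^*=Q_e^*$.

Now let $\pi$ always choose `off`, and take the tables $(Q_r^\pi,Q_c^\pi,ZQ_e^\pi)$. In the root, $q_\pi=V^\pi$, so $q_e=ZX^\pi q_\pi$. From $y=0$, choosing `on` and then following $\pi$ collects no fare. Hence, for both values of $y$, we have $q(\texttt c,\texttt{on})=-1$ and $q(\texttt c,\texttt{off})=0$. So $\pi$ is greedy and the tables are a solution, but the value of $\pi$ at `c` is $0$. ∎

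## Discussion and Future Work

The proof of Theorem 1 uses only the three cases of Lemma 1 and the flat Bellman equation. It constructs no abstract decision process and needs no convergence argument for the decomposed equations. It also dispenses with P-, R-, and C-equivalence and with one clause of E-equivalence.

Andre and Russell defer their proofs to a technical report (UCB//CSD-02-1177). We did not have access to that report or to Andre's thesis, and we know of no other proof. We therefore cannot offer a line-by-line comparison, and our counterexamples address the statement in the conference paper.

Two questions remain.

- *Learning.* The recomputed reading needs the unabstracted exit distributions, which a model-free learner lacks. Our results concern solutions of the equations. They do not establish that the ALispQ algorithm converges under the hypotheses of Theorem 2.
- *Checking the hypotheses.* Theorem 2 refers to the values of policies. Conditions that can be read from the program and the model, beyond unique exits, would be easier to use. The factored exit condition of Marthi *et al.* is a natural starting point.
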